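# Minimax Rates for Variable Selection and Estimation in Censored Linear Regression With Missing Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the semiparametric linear regression model can be fitted when the response is censored and the predictors are missing. Each of $d$ predictors is observed independently with known probability $\rho<1$, at most $s\ge2$ coefficients are nonzero, and censoring may depend on the predictors. We assume a bounded, well-conditioned design, coefficients in an $\ell_1$ ball, regular error and censoring densities, and sufficient follow-up. On a known interval, the error hazard has $\alpha\ge2$ bounded derivatives and a slope bounded below by a positive constant. The minimax Euclidean error is then of order

$$\min\{(s^2n\rho^s)^{-1/2},\ (\log n)^{-(\alpha+1)}\},$$

provided that $s(1+\log d)\le n^{1/2}$ and that either $\log d=O(s^{\alpha-3/2})$ or $n\rho^s\le1$. This is also the order of the smallest coefficient that can be selected reliably. Thus the best possible rate is logarithmic once the number of relevant predictors reaches $\log n/\log(1/\rho)$. The lower bound holds even when the predictor distribution is known and the censoring proportion is an arbitrarily small constant. Under the same design and missingness assumptions, the proportional hazards model admits the usual rate $(s\log d/n)^{1/2}$.

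**Keywords:** Accelerated failure time model; Censoring; Estimating function; Hard thresholding; Minimax rate; Nonmonotone missing data; Proportional hazards

## 1. INTRODUCTION

A basic difficulty in regression analysis with many predictors is that few subjects have all of them recorded. If each of 40 predictors is observed independently with probability .8, then about one subject in 7,500 is complete. It is therefore important to know which regression models can be fitted from the incomplete subjects.

Consider the linear regression model

$$Y_i=\beta_0^T\mathbf x_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $\mathbf x_i$ is a $d$-vector of predictors and the errors have a common unspecified distribution. When $Y_i$ is a log failure time, (1) is the accelerated failure time model. Johnson, Lin, and Zeng (2008) developed variable selection for this model by penalizing estimating functions. They treated censored responses and missing predictors as separate applications, kept $d$ fixed, and assumed that the probability of a complete case is bounded away from 0. They also recommended having selection methods for both (1) and the proportional hazards model.

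The same positivity assumption underlies the weighted estimating functions of Robins, Rotnitzky, and Zhao (1994). It also underlies their versions for censored linear regression (Nan, Kalbfleisch, and Yu 2009; Steingrimsson and Strawderman 2017) and the information bounds of Nan, Emond, and Wellner (2004) for proportional hazards regression.

Without censoring, the assumption is unnecessary, because least squares involves only two predictors at a time. Loh and Wainwright (2012) obtained the rate $(s\log d/n)^{1/2}$ for $s$ nonzero coefficients when entries are missing independently. Wang, Wang, Balakrishnan, and Singh (2019) and Risebrow and Berrett (2026) studied the corresponding minimax problems. Recently, Ray Choudhury, Verchand, Samworth, and Pananjady (2026) improved on complete-case analysis in logistic regression without modeling the predictors. One might expect censored linear regression to be similarly tractable.

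In this article we show that it is not, and we find the exact order of the loss. Under the conditions of Section 3, including its restrictions on $d$, the minimax error with observation probability $\rho$ is of order $\min(a_n,b_n)$, where

$$a_n=(s^2n\rho^s)^{-1/2},\qquad b_n=(\log n)^{-(\alpha+1)},$$

and $\alpha$ is the smoothness of the error hazard. Here $n\rho^s$ is the expected number of subjects who are complete on $s$ given predictors. When there are many such subjects, the effective sample size exceeds their number only by the factor $s^2$. When there are none, consistent estimation remains possible, but at a logarithmic rate. We also show that the proportional hazards model suffers no such loss. Missing predictors therefore separate the two standard models of survival analysis by a factor that is exponential in $s$. To our knowledge, minimax rates for this problem have not been given before.

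The reason for the loss is as follows. A rapid oscillation in the error hazard can average to zero whenever any one of the relevant predictors is missing. Censoring can create a matching oscillation in the probability of being at risk. The product of the two oscillations does not average to zero, and it can cancel a regression effect exactly.

Section 2 constructs the estimating functions, Section 3 states the results, and Section 4 gives the algorithm. Section 5 discusses limitations. The proofs are in the Appendixes.

## 2. ESTIMATING FUNCTIONS

### 2.1 General Setting

Let $C$ be the censoring variable, $\tilde Y=\min(Y,C)$, $\Delta=I(Y\le C)$, and $\mathbf Z=(\tilde Y,\Delta,\mathbf x)$. The error $\varepsilon$ is independent of $(\mathbf x,C)$ and has density $f$ and hazard function $h$. Let $R\subseteq\{1,\dots,d\}$ be the set of observed predictors. The data are $n$ independent copies of $(\tilde Y,\Delta,R,\mathbf x_R)$.

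Write $\mathcal B=\{\beta:\|\beta\|_1\le1\}$, $\delta=\beta-\beta_0$, and $\ell=1+\log d$. Let $\mathcal H_k$ be the hard thresholding operator, which keeps $k$ components of largest magnitude and sets the rest to 0. It is the identity if $k\ge d$.

### 2.2 Application to Censored Data

Put $x_0=1$ and $V(\beta)=\tilde Y-\beta^T\mathbf x$. For $j=0,\dots,d$, define

$$r_j(t)=E[x_jI\{V(\beta)\ge t\}],\qquad p_j(t)\,dt=E[x_j\Delta I\{V(\beta)\in dt\}].$$

Let $\mathbf r=(r_1,\dots,r_d)^T$, $\mathbf p=(p_1,\dots,p_d)^T$, $\bar{\mathbf x}=\mathbf r/r_0$, and $h_\beta=p_0/r_0$. Fix an infinitely differentiable probability density $w$ supported on $[-1,1]$. The population version of a weighted log-rank estimating function (Tsiatis 1990) is

$$\mathbf U(\beta)=\int w\,(\mathbf p-\bar{\mathbf x}p_0)\,dt.$$

For any scalar function $g$ and vector function $\boldsymbol\mu$,

$$\int w\{\mathbf p-g\mathbf r-\boldsymbol\mu(p_0-gr_0)\}\,dt=\mathbf U(\beta)+\int wr_0(\bar{\mathbf x}-\boldsymbol\mu)(h_\beta-g)\,dt.\tag{2}$$

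The left side is a combination of expectations. Indeed, if

$$F_{\phi,\psi}(\Delta,v)=\Delta\phi(v)-\int_{-\infty}^v\psi(t)\,dt,$$

then $E[x_jF_{\phi,\psi}\{\Delta,V(\beta)\}]=\int(\phi p_j-\psi r_j)$. We estimate $g$ and $\boldsymbol\mu$ from one sample and these expectations from another, as in Schick (1986).

### 2.3 Application to Missing Data

Suppose that $\|\mathbf x\|_\infty\le1$ and that there are observable weights $W_j\in[0,1/\rho]$ such that $W_j=0$ for $j\notin R$ and

$$E(W_A\mid\mathbf Z)=1\quad\text{for every set }A,\qquad W_A=\prod_{j\in A}W_j.\tag{3}$$

Put $W_0=1$. For $\beta\in\mathcal B$, the statistic

$$M_{jl}=\sum_{j_1,\dots,j_l=1}^dW_{\{j,j_1,\dots,j_l\}}\,x_j\prod_{i=1}^l\beta_{j_i}x_{j_i}$$

has conditional mean $x_j(\beta^T\mathbf x)^l$ and satisfies $|M_{jl}|\le\rho^{-l-1}$. Entire functions of the residual can therefore be estimated term by term. This use of power series follows Stefanski (1989) and Cesa-Bianchi, Shalev-Shwartz, and Shamir (2010).

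Fix a real, even Schwartz function $\varphi$ whose Fourier transform equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. For an integer $J\ge1$, let $K_J$ denote convolution with $J\varphi(J\,\cdot)$, and let $Q_J=I-K_J$. For a bounded function $F(\Delta,v)$, with convolutions and derivatives taken in $v$, define

$$\mathcal S_jF=\sum_{l=0}^\infty\frac{(-1)^l}{l!}(K_{8J}F)^{(l)}(\Delta,\tilde Y)\,M_{jl}.$$

Bernstein's inequality for band-limited functions gives $\int|\varphi^{(l)}|\le\int|\varphi|$. Hence

$$E(\mathcal S_jF\mid\mathbf Z)=x_j(K_{8J}F)\{\Delta,V(\beta)\},\qquad|\mathcal S_jF|\le\rho^{-1}e^{8J/\rho}\sup|F|\int|\varphi|.\tag{4}$$

Thus all subjects contribute to the low frequencies of $F$.

For the high frequencies we may use the subjects who are complete on the current model. Let $\beta'=\mathcal H_s(\beta)$, let $A$ be its support, and for $\iota\in\{0,1\}$ put

$$\mathcal T_jF=\mathcal S_jF+\iota\,W_{A\cup\{j\}}\,x_j\,(Q_{8J}F)\{\Delta,V(\beta')\}.$$

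Let $\mathbb P_1$ and $\mathbb P_2$ denote averages over two independent samples of size $\nu$. With the constant $L$ of Section 3, the estimating function is computed in three steps.

1. Let $g$ minimize $-\mathbb P_1\mathcal S_0F_{2wg,\,wg^2}$ over real $2\pi$-periodic trigonometric polynomials of degree at most $J$ with $\sup|g|\le2L$.

2. Let $\hat r_j(t)=\mathbb P_1\mathcal T_jF$ with $F(\Delta,v)=I(v\ge t)$. For $|t|\le2$, let $\mu_j^0(t)$ be $\hat r_j(t)/\max\{\hat r_0(t),1/L\}$ truncated to $[-1,1]$. Put $\mu_j^0(t)=0$ for $|t|>2$. Set $\boldsymbol\mu=K_J\boldsymbol\mu^0$ if $\iota=0$, and $\boldsymbol\mu=\boldsymbol\mu^0$ if $\iota=1$.

3. For $j=1,\dots,d$, set
$$\hat U_j(\beta)=\mathbb P_2\big(\mathcal T_jF_{w,\,wg}-\mathcal T_0F_{w\mu_j,\,w\mu_jg}\big).\tag{5}$$

## 3. MINIMAX RESULTS

Fix $\rho\in(0,1)$, an integer $\alpha\ge2$, and $L\ge1$. Let $n\ge3$ and $2\le s\le d$. Let $\mathcal P$ be the class of distributions in model (1) that satisfy the following conditions.

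**C.1.** $\|\mathbf x\|_\infty\le1$ and $L^{-1}\mathbf I\preceq\operatorname{cov}(\mathbf x)\preceq E(\mathbf x\mathbf x^T)\preceq L\mathbf I$. The vector $\beta_0\in\mathcal B$ has at most $s$ nonzero components.

**C.2.** The functions $f$ and $|f'|$ are bounded by $L$. On $[-3,3]$, we have $|h^{(k)}|\le L$ for $0\le k\le\alpha$, and $h'\ge1/L$.

**C.3.** Given $\mathbf x$, the variable $C$ has a density bounded by $L$, and $P(\tilde Y\ge3\mid\mathbf x)\ge1/L$.

We use one of two conditions on the missingness mechanism.

**D.1.** The predictors are missing at random; that is, $P(R=r\mid\mathbf Z)$ depends only on $(\tilde Y,\Delta,\mathbf x_r)$. Moreover, $P(A\subseteq R\mid\mathbf Z)\le\rho^{|A|}$ for every $A\subseteq\{2,\dots,d\}$.

**D.2.** Weights satisfying the requirements of Section 2.3 are available.

**Remark 1.** The density bounds in C.2 and C.3 are of the kind used by Ying (1993). Normal, logistic, and extreme value errors satisfy C.2 for large $L$. No smoothness in $\mathbf x$ is required of the predictor distribution or the censoring distribution.

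**Remark 2.** We speak of *independent missingness* when each predictor is observed with probability $\rho$, independently of everything else. Then D.1 and D.2 both hold, with $W_j=I(j\in R)/\rho$.

Condition D.2 also covers nonmonotone sequential mechanisms of the type studied by Robins and Gill (1997). Suppose that, given $\mathbf Z$ and the earlier missingness indicators, $x_j$ is recorded with a known probability $\pi_j\ge\rho$ determined by the data recorded so far. Then $W_j=I(j\in R)/\pi_j$ satisfies (3) by successive conditioning.

Our first theorem applies to every possible procedure.

**Theorem 1.** *Assume D.1 and $L\ge L_0$, where $L_0$ is an absolute constant. For every $\gamma\in(0,1)$, there are a constant $c=c(\alpha,\rho,\gamma)>0$ and distributions $P_0,P_1\in\mathcal P$ with the following properties.*

*a. Under both distributions, $P(\Delta=0)\le\gamma$. The predictors are independent and have the same distribution under $P_0$ and $P_1$.*

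*b. The coefficient vectors differ only in the first component. This component is 0 under $P_0$ and is $\theta\ge c\min(a_n,b_n)$ under $P_1$. All nonzero coefficients are at least $\theta$.*

*c. Every test between $P_0$ and $P_1$ based on the observed data errs with probability at least $1/3$ under one of them.*

Condition D.1 allows $x_1$ to be always observed. The bound therefore applies to a fully observed treatment indicator, even if an oracle supplies all the other coefficients.

The next theorem concerns the estimator $\hat\beta$ obtained from (5) by the algorithm of Section 4. Put $\Gamma=1+\ell s^{3/2-\alpha}$.

**Theorem 2.** *Assume D.2 and $s\ell\le n^{1/2}$. There is a constant $C_1=C_1(\alpha,\rho,L)$ such that*

$$\sup_{P\in\mathcal P}E\|\hat\beta-\beta_0\|_2\le C_1\min(\Gamma a_n,b_n).$$

Theorems 1 and 2 are proved in Appendixes A and B. Together they give the main result.

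**Corollary 1.** *Assume independent missingness, $L\ge L_0$, and $s\ell\le n^{1/2}$. Suppose that either $\ell\le Ls^{\alpha-3/2}$ or $n\rho^s\le1$. Then, with constants depending only on $(\alpha,\rho,L)$, the following results hold.*

*a.* $\displaystyle\inf_{\tilde\beta}\sup_{P\in\mathcal P}E\|\tilde\beta-\beta_0\|_2\asymp\min(a_n,b_n)$, *where the infimum is over all estimators.*

*b. If all nonzero coefficients exceed $2\lambda$ in magnitude, then $\{j:|\hat\beta_j|>\lambda\}$ is the true model with probability at least $1-C_2\min(a_n,b_n)/\lambda$.*

*c. Every selection procedure fails with probability at least $1/3$ at some member of $\mathcal P$ whose nonzero coefficients are all at least $c\min(a_n,b_n)$.*

To verify the corollary, we first show that the upper bound has order $\min(a_n,b_n)$. Under the first alternative, $\Gamma\le1+L$. Under the second, $a_n\ge1/s$, and also $a_n\ge1$ if $s\ge2\log n/\log(1/\rho)$. Thus $a_n$ is at least a constant multiple of $b_n$. Markov's inequality now gives part b. The lower bounds follow from Theorem 1 by turning an estimator or a selected model into a test.

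For comparison, consider the proportional hazards model.

**Theorem 3.** *Suppose that $Y$ has conditional cumulative hazard $\Lambda_0(t)\exp(\beta_0^T\mathbf x)$, with $\Lambda_0$ continuous and unknown, and that $Y$ and $C$ are independent given $\mathbf x$. Assume C.1, D.2, $\Lambda_0(3)\ge1/L$, and $P(\tilde Y\ge3\mid\mathbf x)\ge1/L$. Then there is an estimator $\check\beta$ such that, for all these distributions,*

$$E\|\check\beta-\beta_0\|_2\le C_3(\rho,L)\,(s\ell/n)^{1/2}.$$

The proof, in Appendix C, uses a corrected estimating function in the spirit of Nakamura (1992).

**Remark 3.** Take independent missingness, $d=n$, and $s=\lceil\log n/\log(1/\rho)\rceil$. The proportional hazards coefficients can be estimated with error $O(n^{-1/2}\log n)$. For model (1) with $\alpha=2$, the minimax error has order $(\log n)^{-3}$. Censoring may depend on the missing predictors in both models.

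**Remark 4.** Logarithmic rates are familiar in deconvolution (Fan 1991). Lower bounds based on products of nuisance perturbations are familiar in semiparametric theory (Ritov and Bickel 1990; Robins, Tchetgen Tchetgen, Li, and van der Vaart 2009). The additional ingredient here is an exact cancellation in every pattern that omits one of a specified set of relevant predictors, outside an early time interval of negligible information.

## 4. IMPLEMENTATION

The function $\hat{\mathbf U}$ need not be continuous or be the derivative of an objective function. We use it in an iterative hard thresholding algorithm with an enlarged model size (cf. Jain, Tewari, and Kar 2014). Starting at $\beta^{(0)}=\mathbf 0$, set

$$\beta^{(k)}=\Pi\,\mathcal H_{(k_0+1)s}\{\beta^{(k-1)}-\eta_0\hat{\mathbf U}_k(\beta^{(k-1)})\},\qquad k=1,\dots,k_n.\tag{6}$$

Here $\Pi$ is Euclidean projection onto $\mathcal B$, $k_n=\lceil k_1\log n\rceil$, and $\hat\beta=\beta^{(k_n)}$. The constants $\eta_0,k_0,k_1$ are supplied by Lemma 1. Each $\hat{\mathbf U}_k$ uses two fresh samples of size

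$$\nu_k=\left\lfloor\frac n{4k_n}+\frac n{8(k_n-k+1)^2}\right\rfloor,$$

so that $2\sum_k\nu_k\le n$.

We need to choose $\iota$ and $J$. If $\Gamma a_n>b_n$, take

$$\iota=0,\qquad J=\lceil\rho\log n/64\rceil.$$

Otherwise, take

$$\iota=1,\qquad J=J_0+\lfloor s\rho\log(1/\rho)/64\rfloor,$$

where $J_0=J_0(\alpha,\rho,L)$ is a sufficiently large integer. For $n$ below a constant $n_0(\alpha,\rho,L)$, take $\hat\beta=\mathbf 0$. The upper bounds then hold by enlarging their constants.

The sums $M_{jl}$ need not be enumerated, because

$$\sum_{l\ge0}M_{0l}\frac{y^l}{l!}=\prod_{k=1}^d\{1+W_k(e^{y\beta_kx_k}-1)\}.$$

For $j\ge1$, the generating function of $M_{jl}$ is obtained by replacing the $j$th factor with $W_jx_je^{y\beta_jx_j}$.

## 5. REMARKS

Censoring and missing predictors are each manageable in the linear model, but their combination is much harder. Root-$n$ consistency in fixed dimension conceals a worst-case variance factor of order $\rho^{-s}/s^2$. No choice of penalty removes this factor. Nor does a correct model for the predictors, because their distribution is known in Theorem 1.

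The results have several limitations. The lower bound uses censoring that depends on the predictors, so it does not settle the case of independent censoring. The estimator requires known weights and is tuned using $(s,\alpha,L)$. Outside the range of Corollary 1, the bounds of Theorems 1 and 2 may differ by the factor $\Gamma\le2+\log d$. Finally, the constants have not been optimized, and we have not studied numerical performance.

## References

Cesa-Bianchi N, Shalev-Shwartz S, Shamir O. Online Learning of Noisy Data With Kernels. 2010. arXiv:1005.2296.

Dümbgen L, van de Geer SA, Veraar MC, Wellner JA. Nemirovski's Inequalities Revisited. American Mathematical Monthly 2010;117:138–160.

Fan J. On the Optimal Rates of Convergence for Nonparametric Deconvolution Problems. The Annals of Statistics 1991;19:1257–1272.

Jain P, Tewari A, Kar P. On Iterative Hard Thresholding Methods for High-Dimensional M-Estimation. Advances in Neural Information Processing Systems 2014;27.

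Johnson BA, Lin DY, Zeng D. Penalized Estimating Functions and Variable Selection in Semiparametric Regression Models. Journal of the American Statistical Association 2008;103:672–680.

Loh PL, Wainwright MJ. High-Dimensional Regression With Noisy and Missing Data: Provable Guarantees With Nonconvexity. The Annals of Statistics 2012;40:1637–1664.

Nakamura T. Proportional Hazards Model With Covariates Subject to Measurement Error. Biometrics 1992;48:829–838.

Nan B, Emond MJ, Wellner JA. Information Bounds for Cox Regression Models With Missing Data. The Annals of Statistics 2004;32:723–753.

Nan B, Kalbfleisch JD, Yu M. Asymptotic Theory for the Semiparametric Accelerated Failure Time Model With Missing Data. The Annals of Statistics 2009;37:2351–2376.

Ray Choudhury J, Verchand KA, Samworth RJ, Pananjady A. Assumption-Lean Logistic Regression With Missing Covariates. 2026. arXiv:2610.07292.

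Risebrow BM, Berrett TB. Semi-Supervised Linear Regression With Missing Covariates. 2026. arXiv:2602.13729.

Ritov Y, Bickel PJ. Achieving Information Bounds in Non and Semiparametric Models. The Annals of Statistics 1990;18:925–938.

Robins JM, Gill RD. Non-Response Models for the Analysis of Non-Monotone Ignorable Missing Data. Statistics in Medicine 1997;16:39–56.

Robins JM, Rotnitzky A, Zhao LP. Estimation of Regression Coefficients When Some Regressors Are Not Always Observed. Journal of the American Statistical Association 1994;89:846–866.

Robins JM, Tchetgen Tchetgen E, Li L, van der Vaart A. Semiparametric Minimax Rates. Electronic Journal of Statistics 2009;3:1305–1321.

Schick A. On Asymptotically Efficient Estimation in Semiparametric Models. The Annals of Statistics 1986;14:1139–1151.

Stefanski LA. Unbiased Estimation of a Nonlinear Function of a Normal Mean With Application to Measurement Error Models. Communications in Statistics, Theory and Methods 1989;18:4335–4358.

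Steingrimsson JA, Strawderman RL. Estimation in the Semiparametric Accelerated Failure Time Model With Missing Covariates: Improving Efficiency Through Augmentation. Journal of the American Statistical Association 2017;112:1221–1235.

Tsiatis AA. Estimating Regression Parameters Using Linear Rank Tests for Censored Data. The Annals of Statistics 1990;18:354–372.

Wang Y, Wang J, Balakrishnan S, Singh A. Rate Optimal Estimation and Confidence Intervals for High-Dimensional Regression With Missing Covariates. Journal of Multivariate Analysis 2019;174:104526.

Ying Z. A Large Sample Study of Rank Estimation for Censored Regression Data. The Annals of Statistics 1993;21:76–99.

## APPENDIX A: PROOF OF THEOREM 1

In this appendix, $\lesssim$ hides constants depending only on $(\alpha,\rho,\gamma)$. Put

$$m=\min\left\{s-1,\left\lceil\frac{\log n}{\log(1/\rho)}\right\rceil\right\},\qquad T=1+3m\log(1/\rho),\qquad\eta=1/T,$$

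and let $\phi(t)=e^{t/3}+\eta I(t\ge-T-1)$.

Choose $t_1\ge4$ with $\exp(-e^{t_1-1})\le\gamma/2$, and let $t_2=t_1+1$. The supremum and the integral of $\phi$ over $(-\infty,t_2]$ are bounded in terms of $t_1$ alone. We may therefore fix $\zeta=\zeta(\gamma)>0$ such that

$$5\zeta\sup_{t\le t_2}\phi(t)\le1,\qquad5\zeta\int_{-\infty}^{t_2}\phi\le\gamma/2.\tag{A.1}$$

For small constants $c_1,c_2,c_3\in(0,1/2]$, with $c_1$ chosen first, set

$$b=c_1/m,\qquad\omega=3\pi/b,\qquad\kappa=c_2\min\{m^{-\alpha},(n\rho^m)^{-1/2}\},\qquad\theta=c_3\kappa/\omega.$$

*Predictors and coefficients.* The predictors are independent. Each of $x_2,\dots,x_{m+1}$ is the average of three independent variables on $[-1,1]$ with densities proportional to $e^{\xi by/3}$, one for each $\xi\in\{2/3,1,4/3\}$. The other predictors are uniform on $\{-1,1\}$. Since $\int_{-1}^1e^{-ik\pi y}dy=0$ for nonzero integers $k$,

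$$E\exp\{-(\xi+ik\omega)bx_j\}=0\tag{A.2}$$

for these three values of $\xi$, for $k=\pm1,\pm2$, and for $2\le j\le m+1$.

The coefficients of $x_2,\dots,x_{m+1}$ equal $b$ under both distributions. The coefficient of $x_1$ is 0 under $P_0$ and $\theta$ under $P_1$, and the remaining coefficients vanish.

We have $\theta\le b$ and $mb+\theta\le1$. The variances of the predictors are bounded below by an absolute constant, and $\|E\mathbf x\|_2^2=O(mb^2)=O(1)$. Thus C.1 holds with an absolute constant.

Also, $\theta\gtrsim\min\{m^{-\alpha-1},m^{-1}(n\rho^m)^{-1/2}\}$. The first term is $\gtrsim b_n$. The second is at least $\rho^{1/2}a_n$ if $m=s-1$. Otherwise $n\rho^m\le1$, and the second term is at least the first. This proves part b.

*Errors.* The error hazards under $P_0$ and $P_1$ are

$$h_0(v)=e^v+\eta e^{2v/3},\qquad h_1(v)=h_0(v)+\kappa e^{2v/3}\sin\omega v.$$

Take $c_2$ so small that $\kappa\le\eta$ and $\kappa(1+\omega)^\alpha\le e^{-6}$. On $[-3,3]$, the derivatives of $h_1-h_0$ up to order $\alpha$ are then at most $e^{-4}$ in magnitude, whereas $h_0'\ge e^{-3}$.

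On the whole line, $h_l\ge e^v$ for $l=0,1$, so the survival functions are at most $\exp(-e^v)$. Both $h_l$ and $|h_l'|$ are at most $e^v+2e^{2v/3}$. Hence C.2 holds with an absolute constant.

Write $v=t-b\sum_{j=2}^{m+1}x_j$ and $u=v-\theta x_1$. The conditional hazards of $Y$ at time $t$ are $\lambda_0=h_0(v)$ and $\lambda_1=h_1(u)$. Since $|v-t|$ and $|u-t|$ are at most $2c_1$, small choices of $c_1$ and $c_2$ ensure that

$$|\lambda_l-h_0(t)|\le\zeta e^{t/3},\qquad t\le t_2,\quad l=0,1.\tag{A.3}$$

*Censoring.* Define

$$D=h_0(v)-h_0(u)=(e^{\theta x_1}-1)e^u+\eta(e^{2\theta x_1/3}-1)e^{2u/3},$$

$$q=2\kappa^{-1}De^{-2u/3}\sin\omega u.$$

Then $|q|+|\partial_tq|$ is at most an absolute constant times $(\omega\theta/\kappa)(e^{t/3}+\eta)$. Because $\omega\theta/\kappa=c_3$, we can choose $c_3$ so that this bound is at most $\zeta\phi/2$ on $[-T-1,t_2]$. In particular, $|q|\le1/10$ there.

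Let $\chi(t)$ increase linearly from 0 to 1 on $[-T-1,-T]$ and be constant on either side. Then

$$|\partial_t\log(1+\chi q)|\le\zeta\phi\qquad\text{for almost every }t<t_2.\tag{A.4}$$

For $t<t_2$, put

$$B(t)=\int_{-\infty}^t\left\{h_0(y)+3\zeta\phi(y)+\frac{I(y>t_1)}{t_2-y}\right\}dy,\qquad H(t\mid\mathbf x)=e^{-B(t)}(1+\chi q).$$

Under $P_l$, let $C$ be conditionally independent of $Y$, with hazard $\lambda_l^C=-\partial_t\log H-\lambda_l$. By (A.3) and (A.4),

$$\zeta\phi(t)\le\lambda_l^C-\frac{I(t>t_1)}{t_2-t}\le5\zeta\phi(t).$$

This is a valid hazard for a distribution on $(-\infty,t_2)$. Its survival function is at most $t_2-t$ on $(t_1,t_2)$, so its density is at most 2 by (A.1). Furthermore,

$$P_l(\Delta=0)\le P_l(C<t_1)+P_l(Y>t_1)\le\gamma,$$

and $P_l(\tilde Y\ge3\mid\mathbf x)\ge P_l(\varepsilon\ge4)/2$, which exceeds an absolute positive constant. This proves C.3 and part a.

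*Cancellation.* Under both distributions, $\tilde Y$ has conditional survival function $H$. Let $f_l(t,\Delta,\mathbf x)$ be the density of $\mathbf Z$ with respect to Lebesgue measure, counting measure, and the common distribution of $\mathbf x$. It equals $H\lambda_l$ when $\Delta=1$ and $H\lambda_l^C$ when $\Delta=0$. Therefore

$$f_1-f_0=(2\Delta-1)H(\lambda_1-\lambda_0),\qquad\lambda_1-\lambda_0=\kappa e^{2u/3}\sin\omega u-D.$$

For $t\ge-T$, we have $H=e^{-B(t)}(1+q)$. The identity $2\sin^2y=1-\cos2y$ gives

$$(1+q)(\lambda_1-\lambda_0)=\big(\kappa e^{2u/3}-2\kappa^{-1}D^2e^{-2u/3}\big)\sin\omega u-D\cos2\omega u.$$

The right side is a linear combination of the functions $e^{(\xi+ik\omega)u}$ with $\xi\in\{2/3,1,4/3\}$ and $k=\pm1,\pm2$. Its coefficients depend on the data only through $x_1$. By (A.2), **for $t\ge-T$, integrating $f_1-f_0$ over any one of $x_2,\dots,x_{m+1}$ gives zero.**

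*Divergence.* For $t<t_2$, we have $|\lambda_1-\lambda_0|\lesssim\kappa e^{2t/3}$, $\lambda_0\ge e^{t-1}$, and $\lambda_0^C\ge\zeta e^{t/3}$. Hence

$$(f_1-f_0)^2/f_0\lesssim\kappa^2e^{t/3},$$

with a constant that does not depend on $c_2$.

By D.1, the observed-data density in pattern $r$ is $\pi_rf_{lr}$, where $\pi_r=P(R=r\mid\mathbf Z)$ and $f_{lr}$ is $f_l$ integrated over the missing predictors. By the Cauchy–Schwarz inequality, $(f_{1r}-f_{0r})^2/f_{0r}$ is at most the integral of $(f_1-f_0)^2/f_0$ over those predictors. By the cancellation, it vanishes unless $t<-T$ or $r\supseteq\{2,\dots,m+1\}$.

The chi-squared divergence for one observation is thus at most

$$\int\big[P(\{2,\dots,m+1\}\subseteq R\mid\mathbf Z)+I(t<-T)\big]\frac{(f_1-f_0)^2}{f_0}\lesssim\kappa^2(\rho^m+e^{-T/3})\le\frac{2c_2^2}n.$$

For small $c_2$, the divergence is at most $1/(100n)$. The total variation distance between the two distributions of the sample is then at most $(e^{1/100}-1)^{1/2}/2<1/3$. This proves part c. ∎

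## APPENDIX B: PROOF OF THEOREM 2

Here $\lesssim$ hides constants depending only on $(\alpha,\rho,L)$, and $n$ is large. Define the norm

$$\|\mathbf v\|_*=\max_{|A|\le s}\|\mathbf v_A\|_2\le\min(\|\mathbf v\|_2,\ s^{1/2}\|\mathbf v\|_\infty).$$

We use Nemirovski's inequality (Dümbgen, van de Geer, Veraar, and Wellner 2010). For independent mean-zero vectors $\boldsymbol\xi_i$ of dimension at most $d+1$, it states that

$$E\Big\|\sum_i\boldsymbol\xi_i\Big\|_\infty^2\lesssim\ell\sum_iE\|\boldsymbol\xi_i\|_\infty^2.\tag{B.1}$$

### B.1 The Iteration

**Lemma 1.** *Suppose that, for constants $0<c_0<C_0$ and all $\beta\in\mathcal B$,*

$$\delta^T\mathbf U(\beta)\ge c_0\|\delta\|_2^2,\qquad\|\mathbf U(\beta)\|_2\le C_0\|\delta\|_2.\tag{B.2}$$

*There are positive constants $\eta_0,k_0,k_1,\epsilon_0,C'$, depending only on $(c_0,C_0)$, with the following property. If, for every $k$ and every fixed $\beta\in\mathcal B$,*

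$$E\|\hat{\mathbf U}_k(\beta)-\mathbf U(\beta)\|_*\le\epsilon_0\|\delta\|_2+(n/\nu_k)a,\tag{B.3}$$

*then the output of (6) has expected Euclidean error at most $C'(a+1/n)$.*

*Proof.* Let $\eta_0=c_0/C_0^2$ and $q_0=(1-c_0^2/C_0^2)^{1/2}$. Then $\|\delta-\eta_0\mathbf U(\beta)\|_2\le q_0\|\delta\|_2$.

For a vector $\mathbf v$, let $A$ be the set retained by $\mathcal H_{(k_0+1)s}$, and let $S$ be the support of $\beta_0$. If $S\setminus A$ is nonempty, then $|A\setminus S|\ge k_0s$, and each component in $S\setminus A$ is no larger in magnitude than any component in $A\setminus S$. Thus $\|\mathbf v_{S\setminus A}\|_2\le k_0^{-1/2}\|\mathbf v_{A\setminus S}\|_2$, and

$$\|\mathcal H_{(k_0+1)s}(\mathbf v)-\beta_0\|_2\le(1+k_0^{-1/2})\|(\mathbf v-\beta_0)_{A\cup S}\|_2.$$

The Euclidean norm on $A\cup S$ is at most $(k_0+2)^{1/2}\|\cdot\|_*$, and $\Pi$ does not increase the distance to $\beta_0$.

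Choose an integer $k_0$ with $(1+k_0^{-1/2})q_0<1$, and then choose $\epsilon_0$ small. Since the $k$th samples are independent of $\beta^{(k-1)}$, there are constants $q_1<1$ and $C''$ such that

$$E\|\beta^{(k)}-\beta_0\|_2\le q_1E\|\beta^{(k-1)}-\beta_0\|_2+C''(n/\nu_k)a.$$

For large $n$, we have $n/\nu_k\le8\min\{k_n,(k_n-k+1)^2\}$. Choose $k_1$ so that $q_1^{k_n}\le1/n$. The result follows because $\sum_iq_1^i(i+1)^2<\infty$. ∎

### B.2 Population Quantities and Smoothing

Let $G(\cdot\mid\mathbf x)$ and $\bar F$ be the survival functions of $C$ and $\varepsilon$. Then

$$r_j(t)=E\{x_jG(t+\beta^T\mathbf x\mid\mathbf x)\bar F(t+\delta^T\mathbf x)\},$$

and $p_j$ has the same form with $f$ in place of $\bar F$. The functions $G$, $\bar F$, and $f$ are bounded and Lipschitz. Also, C.1 gives $\|E(\mathbf x\xi)\|_2\le(LE\xi^2)^{1/2}$ for every scalar variable $\xi$. Consequently,

$$r_0,\ p_0,\ \mathbf r,\ \mathbf p\ \text{ are bounded and Lipschitz in }(t,\beta)\in\mathbb R\times\mathcal B,\tag{B.4}$$

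in Euclidean norms and with constants free of $d$. By C.3, $r_0\ge1/L$ on $[-2,2]$, so $\bar{\mathbf x}$ is bounded and Lipschitz there.

For $|t|\le1$, let a subscript $t$ denote conditioning on $V(\beta)\ge t$. The conditional distribution of $\mathbf x$ has density between $1/L$ and $L$ relative to its marginal distribution. Hence $\operatorname{cov}_t(\mathbf x)$ has eigenvalues in $[L^{-2},L^2]$. Moreover,

$$h_\beta(t)=E_th(t+\delta^T\mathbf x),\qquad\mathbf U(\beta)=\int wr_0\operatorname{cov}_t\{\mathbf x,h(t+\delta^T\mathbf x)\}\,dt.$$

The argument of $h$ lies in $[-3,3]$, where $1/L\le h'\le L$. Writing a covariance as half the expected product of differences between independent copies now gives (B.2). It also follows that

$$\sup_{|t|\le1}|h_\beta(t)-h(t)|\lesssim\|\delta\|_2.\tag{B.5}$$

The operators $K_J$ and $Q_J$ are bounded on $L^q$, uniformly in $J$ and $1\le q\le\infty$. All moments of $\varphi$ of positive order vanish. Taylor's formula therefore gives, for each fixed integer $k\ge1$,

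$$\|Q_J\phi\|_{L^q}\lesssim J^{-k}\|\phi^{(k)}\|_{L^q}.\tag{B.6}$$

Write $Q=Q_{8J}$. Suppose that $\phi$ is integrable and that $\psi$ is bounded with Fourier transform supported in $[-2J,2J]$. Then $\psi K_J\phi$ has Fourier transform supported in $[-3J,3J]$, so it is annihilated by $Q$. Hence

$$\|Q(\phi\psi)\|_{L^q}\lesssim\|\psi\|_{L^\infty}\|Q_J\phi\|_{L^q}.\tag{B.7}$$

These bounds hold with the same constants when one of the functions is vector valued, for any norm on $\mathbb R^d$.

### B.3 Error of the Estimating Function

Put

$$\sigma_0=e^{8J/\rho}\nu^{-1/2},\qquad\sigma^2=\sigma_0^2+\iota/(\nu\rho^s),\qquad\tau=\sigma(s\ell)^{1/2}.$$

**Lemma 2.** *Suppose that $J^{2\alpha+1}\sigma_0\le1$. For every fixed $\beta\in\mathcal B$,*

$$E\|\hat{\mathbf U}(\beta)-\mathbf U(\beta)\|_*\lesssim(J^{-1}+\tau)\|\delta\|_2+\mathcal E_\iota,$$

*where the implied constant does not depend on $J$, and*

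$$\mathcal E_0=J^{-\alpha-1}+\tau,\qquad\mathcal E_1=\sigma/J+\tau J^{-\alpha}+\sigma_0(s\ell)^{1/2}+s^{1/2}\ell\sigma^2.$$

*Proof.* A prime on $r_j$ or $p_j$ denotes evaluation at $\beta'$. Put $\dot r_j=\iota r_j'-r_j$ and $\dot p_j=\iota p_j'-p_j$. Since $\varphi$ is even, (3) and (4) give

$$E\mathcal T_jF_{\phi,\psi}=\int\{\phi(p_j+Q\dot p_j)-\psi(r_j+Q\dot r_j)\},\qquad E\hat r_j=r_j+Q\dot r_j.\tag{B.8}$$

Because $\beta'$ is a best $s$-sparse approximation to $\beta$, we have $\|\beta'-\beta\|_2\le\|\delta\|_2$. By (B.4), the dotted functions have Euclidean norm $\lesssim1$ when $\iota=0$, and $\lesssim\|\delta\|_2$ when $\iota=1$. We also have

$$E(W_A^2\mid\mathbf Z)\le\rho^{-s},\qquad W_{A\cup\{j\}}\le W_A/\rho.\tag{B.9}$$

*Step 1: the estimate $g$.* We compare its criterion with

$$\int w(g^2r_0-2gp_0)=\int wr_0(g-h_\beta)^2-\int wr_0h_\beta^2.$$

By (B.6) and (B.7), the bias of the criterion is uniformly $\lesssim\|Q(wg)\|_{L^1}+\|Q(wg^2)\|_{L^1}\lesssim J^{-2\alpha}$.

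Each candidate $g$ and its square have $O(J)$ bounded Fourier coefficients. By linearity and (4), the expected supremum of the centered criterion's absolute value is therefore $\lesssim J\sigma_0\le J^{-2\alpha}$.

Multiply $h$ by a smooth cutoff with values in $[0,1]$ that equals 1 on $[-1,1]$ and is supported in $[-3,3]$, and extend the product periodically. By Jackson's theorem, its best uniform trigonometric approximation of degree $J$ has error $\lesssim J^{-\alpha}$. This approximation is bounded by $2L$, so it is a candidate. With (B.5), we obtain

$$E\int wr_0(g-h_\beta)^2\lesssim J^{-2\alpha}+\|\delta\|_2^2.\tag{B.10}$$

*Step 2: the estimate $\boldsymbol\mu$.* Put $\vartheta=1/J$ if $\iota=0$, and $\vartheta=\min(1/J,\|\delta\|_2)$ if $\iota=1$. By (B.4), (B.6), and (B.8), the bias of $(\hat r_0(t),\dots,\hat r_d(t))$ has Euclidean norm $\lesssim\vartheta$. By (4), (B.9), and (B.1),

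$$E\max_{0\le j\le d}|\hat r_j(t)-E\hat r_j(t)|^2\lesssim\ell\sigma^2.$$

On $[-2,2]$, we have $|\mu_j^0-\bar x_j|\le L(|\hat r_j-r_j|+|\bar x_j||\hat r_0-r_0|)$. Separating the bias from the centered part, we can write

$$\boldsymbol\mu^0=\bar{\mathbf x}+\mathbf e_1+\mathbf e_2,\qquad\|\mathbf e_1(t)\|_2\lesssim\vartheta,\qquad E\|\mathbf e_2(t)\|_\infty^2\lesssim\ell\sigma^2.\tag{B.11}$$

Smoothing $\bar{\mathbf x}I_{[-2,2]}$ by $K_J$ changes it by $\lesssim1/J$ on $[-1,1]$. Thus, for both values of $\iota$,

$$E\int_{-1}^1\|\boldsymbol\mu-\bar{\mathbf x}\|_*^2\lesssim(\vartheta+\tau)^2.\tag{B.12}$$

*Step 3: the conditional bias.* By (2) and (B.8), the mean of $\hat{\mathbf U}(\beta)$ given the first sample is $\mathbf U(\beta)+\mathbf I_1+\mathbf I_2$, where

$$\mathbf I_1=\int wr_0(\bar{\mathbf x}-\boldsymbol\mu)(h_\beta-g),$$

$$\mathbf I_2=\int\{Q(w)\dot{\mathbf p}-Q(wg)\dot{\mathbf r}-Q(w\boldsymbol\mu)\dot p_0+Q(w\boldsymbol\mu g)\dot r_0\}.$$

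The Cauchy–Schwarz inequality, (B.10), and (B.12) yield

$$E\|\mathbf I_1\|_*\lesssim(\vartheta+\tau)(J^{-\alpha}+\|\delta\|_2).$$

This is within the asserted bound. For $\iota=1$, this uses $\vartheta(J^{-\alpha}+\|\delta\|_2)\le2\|\delta\|_2/J$.

If $\iota=0$, then $g$, $\boldsymbol\mu$, and $\boldsymbol\mu g$ have Fourier transforms supported in $[-2J,2J]$. Also,

$$E\sup_t\|\boldsymbol\mu(t)\|_*\lesssim JE\int_{-2}^2\|\boldsymbol\mu^0\|_*\lesssim J(1+\tau).$$

Applying (B.7) with $\phi=w$, and (B.6) with $k=\alpha+2$, gives $E\|\mathbf I_2\|_*\lesssim J^{-\alpha-1}(1+\tau)$.

If $\iota=1$, then (B.6) and (B.7) show that $Q(w)$, $Q(wg)$, $Q(w\bar{\mathbf x})$, and $Q(w\bar{\mathbf x}g)$ have $L^1$ norms $\lesssim1/J$. Combining this with (B.12) and the bound on the dotted functions gives $E\|\mathbf I_2\|_*\lesssim(J^{-1}+\tau)\|\delta\|_2$.

*Step 4: the conditional fluctuation.* The functions $g$ and $\mu_j$ are uniformly bounded. By (4) and (B.1), the terms of (5) that involve $\mathcal S_j$ contribute $\lesssim\sigma_0(s\ell)^{1/2}$ in expected $\|\cdot\|_*$ norm. This completes the case $\iota=0$.

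For $\iota=1$, the high-frequency terms remain. Note that $QF_{\phi,\psi}=F_{Q\phi,Q\psi}$. Thus

$$\sup|QF_{w,wg}|\le\|Qw\|_{L^\infty}+\|Q(wg)\|_{L^1}\lesssim J^{-\alpha}.$$

By (B.9) and (B.1), the first high-frequency term in (5) contributes $\lesssim\tau J^{-\alpha}$.

For the second, (B.9) and the boundedness of $p_0'$ imply that, for vector functions $\phi,\psi$ and any norm,

$$E\big[W_A^2\|QF_{\phi,\psi}\{\Delta,V(\beta')\}\|^2\big]\lesssim\rho^{-s}\big(\|Q\phi\|_{L^2}^2+\|Q\psi\|_{L^1}^2\big).\tag{B.13}$$

Apply this with $\phi=w\boldsymbol\mu$ and $\psi=w\boldsymbol\mu g$, splitting $\boldsymbol\mu$ as in (B.11).

For the part $\bar{\mathbf x}+\mathbf e_1$, use the Euclidean norm. By (B.6), (B.7), and (B.11), the right side of (B.13) is $\lesssim\rho^{-s}J^{-2}$. Since variances add, this part contributes $\lesssim\sigma/J$, with no dimension factor.

For the part $\mathbf e_2$, use the maximum norm. The right side of (B.13) has expectation $\lesssim\rho^{-s}\ell\sigma^2$. By (B.1), this part contributes $\lesssim s^{1/2}\ell\sigma^2$. Adding the bounds proves the lemma. ∎

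### B.4 Completion of the Proof

We verify (B.3), using $1\le n/\nu_k\lesssim\log n$.

Suppose first that $\Gamma a_n>b_n$. Then $J\asymp\log n$ and $e^{8J/\rho}\lesssim n^{1/8}$, so the condition of Lemma 2 holds at every step for large $n$. Since $s\ell\le n^{1/2}$, we have $\tau\lesssim n^{-1/8}(\log n)^{1/2}$. Hence (B.3) holds with $a\lesssim b_n$.

Suppose next that $\Gamma a_n\le b_n$, and put $N=n\rho^s$. Choose $J_0$ so that the constant in Lemma 2, divided by $J_0$, is at most $\epsilon_0/2$. Since $a_n\le1$, we have $\rho^{-s}\le s^2n\le n^2$. Therefore

$$J\asymp s\lesssim\log n,\qquad e^{8J/\rho}\lesssim\rho^{-s/8}\le n^{1/4},$$

and the condition of Lemma 2 again holds. The definition of $\Gamma$ and the inequality $\Gamma a_n\le b_n$ give

$$(s\ell)^{1/2}\le s^{1/2}\ell\le\Gamma s^{\alpha-1},\qquad N^{1/2}\ge\frac{\Gamma(\log n)^{\alpha+1}}s\gtrsim\Gamma s^{\alpha-1}\log n\gtrsim\Gamma s^\alpha.$$

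At step $k$, put $z=n/\nu_k$. Then

$$\sigma\lesssim(z/N)^{1/2},\qquad\sigma_0\lesssim\rho^{3s/8}(z/N)^{1/2}\lesssim s^{-\alpha}(z/N)^{1/2}.$$

It follows that $\tau\lesssim(\log n)^{-1/2}$, so the coefficient of $\|\delta\|_2$ in Lemma 2 is at most $\epsilon_0$ for large $n$. It also follows that

$$\mathcal E_1\lesssim\frac{z^{1/2}\Gamma}{sN^{1/2}}+\frac{z\Gamma s^{\alpha-1}}N\lesssim z\Gamma a_n.$$

Thus (B.3) holds with $a\lesssim\Gamma a_n$.

Finally, $s^2\rho^s$ is bounded, so $1/n\lesssim\min(\Gamma a_n,b_n)$. Lemma 1 completes the proof. ∎

## APPENDIX C: PROOF OF THEOREM 3

For subject $i$, let $E_{ij}=\sum_{l\ge0}(-1)^lM_{jl}/l!$, computed from that subject's data. Its conditional mean is $x_{ij}e^{-\beta^T\mathbf x_i}$, and $|E_{ij}|\le\rho^{-1}e^{1/\rho}$.

At each step of (6), pair the subjects in the two samples. Let the $j$th component of the estimating function be the average, over pairs labeled $(1,2)$, of

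$$\Delta_1I(\tilde Y_2\ge\tilde Y_1)\,(W_{2j}x_{2j}E_{10}-E_{1j}).$$

Let $r(t)=P(\tilde Y\ge t)$, and let a subscript $t$ now denote conditioning on $\tilde Y\ge t$. Since

$$P(\tilde Y\in dt,\Delta=1\mid\mathbf x)=P(\tilde Y\ge t\mid\mathbf x)e^{\beta_0^T\mathbf x}\,d\Lambda_0(t),$$

the mean of the estimating function is

$$\mathbf U(\beta)=\int r(t)^2\operatorname{cov}_t(\mathbf x,-e^{-\delta^T\mathbf x})\,d\Lambda_0(t).$$

The derivative of $-e^{-y}$ lies in $[e^{-2},e^2]$ for $|y|\le2$. The integrand of $\delta^T\mathbf U(\beta)$ is therefore nonnegative. For $t\le3$, we have $r(t)\ge1/L$ and $\operatorname{cov}_t(\mathbf x)\succeq L^{-2}\mathbf I$. Hence $\delta^T\mathbf U(\beta)\ge e^{-2}L^{-5}\|\delta\|_2^2$.

Wherever $r(t)>0$, we have $r(t)\operatorname{cov}_t(\mathbf x)\preceq L\mathbf I$. Also, $\int r\,d\Lambda_0\le eP(\Delta=1)\le e$. Hence $\|\mathbf U(\beta)\|_2\le e^3L\|\delta\|_2$, and (B.2) holds.

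The summands are bounded by a constant depending only on $\rho$. By (B.1), condition (B.3) holds with $a\lesssim(s\ell/n)^{1/2}$. Lemma 1 gives the result. ∎
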